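\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\E}}
\newcommand{\tlast}{\tau^{\mathrm{last}}}
\newcommand{\tnext}{\tau^{\mathrm{next}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Asynchronous Federated Learning with Opportunistic Mobile Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedMobile, due to Bian and Xu, is an asynchronous Federated Learning (FL) algorithm in which mobile clients carry updates and global models for one another. Its convergence theorem was proved by analyzing the timing of upload and download relays, establishing convergence of a virtual model, and transferring the result to the server's model. This paper gives a self-contained proof that needs none of these three stages. One count of recent gradients and one completed square bound the gradient at the server's model directly. The resulting inequality implies the original theorem with smaller constants in all three terms, for every choice of the algorithm's parameters, and it does not require that a relay ever be available. In particular, it yields the $O(1/\sqrt{NT})$ rate for $N$ clients and $T\geq N^3$ time slots. The argument also covers quantized or perturbed uploads and repeated relaying.
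\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data that remain with its clients \cite{mcmahan}. When the clients are mobile, each of them reaches the server only now and then. In the meantime its updates wait to be delivered and its copy of the global model ages. Bian and Xu \cite{bianxu} proposed FedMobile to shorten both delays by letting clients that meet act as relays.

Their main result \cite[Theorem 1]{bianxu} is the following. Suppose that each of $N$ clients meets the server at least once every $\Delta$ slots, and that the standard assumptions recalled in Section \ref{sec:conv} hold. Let $0\leq\theta\leq\Theta\leq\Delta$ and $0\leq\omega\leq\Omega\leq\Delta$ specify the intervals in which a client searches for upload and download relays, and put
\begin{equation}\label{eq:CD}
C=\max\{\Delta-\theta,\Theta\},\qquad D=\max\{\Delta-\omega,\Omega\}.
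\end{equation}
If a semi-qualified relay is met in every search interval and the learning rate satisfies $\eta\leq 1/L$, then the global models $x^t$ obey
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2
&\leq\frac{4}{\eta T}\big(f(x^0)-f^*\big)+\frac{2L\eta\sigma^2}{N}\nonumber\\
&\quad+4(3D^2+2C^2)L^2\eta^2G^2.\label{eq:BX}
\end{align}

The proof in \cite{bianxu} starts with two case analyses of relay timing, which show that $C$ and $D$ bound the upload and download delays. It then estimates the distances from a virtual model to the global and local models, proves a convergence theorem for the virtual model, and finally passes to the real one.

Our starting point is that $C$ and $D$ are never below $\Delta/2$, so the last coefficient in \eqref{eq:BX} is at least $5\Delta^2$. Relay timing therefore becomes unnecessary if this value can be reached from the server meetings alone. The original argument does not reach it: with both delays set to $\Delta$, it gives $20\Delta^2$. A shorter argument does. The contributions of this paper are these:
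\begin{itemize}
\item We prove \eqref{eq:BX} from a single counting lemma. Completing a square around $\nabla f(x^t)$ replaces both the convergence theorem for the virtual model and the transfer step. An elementary sum replaces the two timing lemmas.
\item The proof gives a stronger statement. The first two terms of \eqref{eq:BX} are halved, the last coefficient becomes $\frac{13}{3}\Delta^2$, and neither the relay hypothesis nor the condition $\eta\leq1/L$ is used.
\item We obtain the bound for manipulated uploads \cite[Theorem 2]{bianxu} in the same way, again with smaller constants.
\end{itemize}

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:model} and \ref{sec:alg} recall the system and the algorithm. Section \ref{sec:conv} contains the analysis, Section \ref{sec:general} treats more general relaying, and Section \ref{sec:concl} concludes. The two theorems are proved in the appendices.

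\section{Related Work}\label{sec:related}
\subsection{Federated Learning}
Virtual sequences go back to the perturbed iterate analysis of Mania et al.\ \cite{mania}. They were applied to local stochastic gradient descent (SGD) in \cite{stich,yu}, and to clients with differing communication patterns in \cite{basu,avdiukhin}. The smoothness and variance computation that opens our proof is the standard one, found for example in Yu, Yang and Zhu \cite{yu}. Expressing the gap between the virtual and real models through pending gradients is also standard \cite{errorfeedback,mishchenko}. The use of average rather than maximal delays appears in \cite{koloskova}, and time-averaged squared staleness appears in the mobile FL bound of Yan et al.\ \cite{yan}.

General frameworks cover many such methods, but do not give \eqref{eq:BX} as they stand. Elastic consistency \cite{elastic} takes a distance bound as its hypothesis and controls the gradient along the virtual sequence. Birch SGD \cite{birch} assumes that all workers sample gradients of the same objective.

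\subsection{Opportunistic Relaying}
The closest work is \cite{bianxu}, which contains the only earlier proof of \eqref{eq:BX} that we know. From it we take the model, the algorithm, the virtual sequence, and the idea of comparing a local model with the global model from which it started. The later analysis of asynchronous FL with dedicated mobile transporters \cite{fedex} uses the same virtual sequence and has the same two leading terms as \eqref{eq:BX}. Our argument differs in centering all estimates at the server's model and in counting delivered and pending gradients together.

\section{Model and Preliminaries}\label{sec:model}
A server and $N$ clients seek to minimize
\begin{equation}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\zeta_i}[F_i(x,\zeta_i)],
\end{equation}
over $x\in\mathbb{R}^d$, where $\zeta_i$ is a mini-batch from client $i$'s data. The $f_i$ may be non-convex and different from one another, and $f^*=\inf f$ is finite.

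\textbf{Mobility Model.} Time runs in slots $t=0,1,\dots$. Write $\tlast_i(t)\leq t$ for client $i$'s latest server meeting and $\tnext_i(t)>t$ for the following one. All clients start from $x^0$, so slot $0$ counts as a meeting. As in the analysis of \cite{bianxu}, a client knows its next meeting time, and $\tnext_i(t)-\tlast_i(t)\leq\Delta$. We call
\begin{equation}
a_i^t=t-\tlast_i(t)\in\{0,\dots,\Delta-1\}
\end{equation}
the \emph{age} of client $i$. Clients may also meet each other, in any pattern.

As usual, the mini-batches are independent of each other and of the meeting schedule. We fix the schedule throughout. Our bounds hold for every schedule, and hence also after averaging over a random one.

\underline{Local Model Update}. In slot $t$, server meetings take place first and exchanges between clients second. Let $x_i^t$ be client $i$'s local model after these events. The client computes $g_i^t=\nabla F_i(x_i^t,\zeta_i^t)$, subtracts $\eta g_i^t$ from its local model, and adds $\eta g_i^t$ to a buffer $m_i$. This buffer, initially zero, is its \emph{cumulative local update} (CLU).

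\underline{Global Model Update}. The set $\mathcal{S}^t$ of clients meeting the server in slot $t\geq1$ hand over their CLUs, and the server forms
\begin{equation}
x^t=x^{t-1}-\frac1N\sum_{i\in\mathcal{S}^t}m_i.
\end{equation}
Each of these clients empties its buffer and restarts from $x^t$. With no further communication, this is the ASYNC method of \cite{avdiukhin}.

\begin{table}[t]
\centering
\caption{Key Notations}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$x^t,\ x_i^t,\ v^t$&global, local and virtual models\\
$g_i^t$&gradient computed by client $i$ in slot $t$\\
$\Delta$&largest allowed gap between server meetings\\
$a_i^t$&slots since client $i$ last met the server\\
$\psi_i$&timestamp of client $i$'s stored global model\\
$\rms{Y}$&the norm $(\E\|Y\|^2)^{1/2}$ of a random vector\\
\bottomrule
\end{tabular}
\end{table}

\section{FedMobile}\label{sec:alg}
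FedMobile \cite{bianxu} adds two kinds of exchange to ASYNC. A client initiates at most one of each kind between consecutive server meetings. We recall each exchange and record the one property of it that we use.

\subsection{Uploading CLU via Relaying}
Client $i$ searches during $[\tlast_i+\theta,\tlast_i+\Theta]$. A client $j$ met in this interval is \emph{semi-qualified} if $\tnext_j\leq\tlast_i+\Theta$, and \emph{qualified} if also $\tnext_j<\tnext_i$. The first qualified client takes over the buffer: $m_j:=m_j+m_i$ and $m_i:=0$.

An undelivered gradient thus lies in exactly one buffer, and each transfer moves it to a client that reaches the server earlier. Consequently:
\begin{quote}
\textbf{(U)} Each $g_j^s$ is applied to the global model exactly once, with weight $\eta/N$, in one of the slots $s+1,\dots,s+\Delta$.
\end{quote}

\subsection{Downloading Global Model via Relaying}
Every client $j$ stores the last global model $x^{\psi_j}$ that it received. Client $i$ searches during $[\tnext_i-\Omega,\tnext_i-\omega]$. Here $j$ is \emph{semi-qualified} if $\tlast_j\geq\tnext_i-\Omega$, and \emph{qualified} if also $\tlast_j>\tlast_i$. At the first qualified meeting, client $i$ overwrites its stored copy and its local model with $x^{\psi_j}$. Its CLU is unchanged.

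The inequality $\psi_i\geq\tlast_i$ holds after a server meeting, and a download preserves it because $\psi_j\geq\tlast_j>\tlast_i$. Consequently:
\begin{quote}
\textbf{(D)} For some $\psi$ with $0\leq t-\psi\leq a_i^t$, the difference $x^\psi-x_i^t$ is $\eta$ times a sum of at most $t-\psi$ stochastic gradients.
\end{quote}
Both properties hold whether or not any relay is found.

\subsection{Relaying Manipulated CLU}\label{sec:manip}
In this variant the sender transmits $m_i+\epsilon_i$, where $\epsilon_i$ is a quantization error or added noise, and resets its buffer to $-\epsilon_i$. The error is therefore cancelled at the sender's next server meeting. We write $n_i$ for the sender's \emph{private CLU}, the sum of its own terms $\eta g_i^s$ since its last server meeting. At the time of the upload this sum has at most $\Theta$ terms. Later mini-batches are independent of $\epsilon_i$.

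\section{Convergence Analysis}\label{sec:conv}
\subsection{FedMobile with CLU}
We work under the four assumptions of \cite{bianxu}, each imposed for all clients $i$ and all $x,y\in\mathbb{R}^d$.

\begin{assumption}[Lipschitz Smoothness]\label{as:smooth}
$\|\nabla f_i(x)-\nabla f_i(y)\|\leq L\|x-y\|$.
\end{assumption}
\begin{assumption}[Unbiased Gradients]\label{as:unbiased}
$\E[\nabla F_i(x,\zeta_i)]=\nabla f_i(x)$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\E\|\nabla F_i(x,\zeta_i)-\nabla f_i(x)\|^2\leq\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Second Moment]\label{as:moment}
$\E\|\nabla F_i(x,\zeta_i)\|^2\leq G^2$.
\end{assumption}

Distances are measured in the norm $\rms{Y}=(\E\|Y\|^2)^{1/2}$, so that $\rms{g_j^s}\leq G$. The \emph{virtual sequence} applies every gradient without delay:
\begin{equation}
v^0=x^0,\qquad v^{t+1}=v^t-\frac{\eta}{N}\sum_{i=1}^Ng_i^t.
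\end{equation}
Our only lemma bounds the sum of two distances from $x^t$.

\begin{lemma}\label{lem:count}
For every client $i$ and slot $t$,
\begin{equation}
\rms{x^t-v^t}+\rms{x^t-x_i^t}\leq(\Delta-1+2a_i^t)\,\eta G.
\end{equation}
\end{lemma}
\begin{proof}
Take $\psi$ from (D). Up to the factor $\eta/N$, the vector $x^\psi-x^t$ is the sum of the gradients applied in slots $\psi+1,\dots,t$, and $x^t-v^t$ is the sum of those computed before slot $t$ and applied after it. By (U), these two sets are disjoint, and all their members were computed in slots $\psi-\Delta+1,\dots,t-1$. Together they contain at most $N(\Delta-1+a_i^t)$ gradients. The sets are determined by the schedule, so the triangle inequality gives
\[
\rms{x^t-v^t}+\rms{x^t-x^\psi}\leq(\Delta-1+a_i^t)\,\eta G.
\]
It remains to add $\rms{x^\psi-x_i^t}\leq a_i^t\eta G$, which follows from (D).
\end{proof}

\begin{theorem}\label{thm:main}
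Under Assumptions \ref{as:smooth}--\ref{as:moment}, for all $\eta>0$ and $T\geq1$, FedMobile satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2
&\leq\frac{2}{\eta T}\big(f(x^0)-f^*\big)+\frac{L\eta\sigma^2}{N}\nonumber\\
&\quad+\frac{13}{3}\Delta^2L^2\eta^2G^2.\label{eq:main}
\end{align}
In particular, \eqref{eq:BX} holds for all admissible $\theta,\Theta,\omega,\Omega$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\textbf{Remark}: For $\eta=\sqrt{N}/(L\sqrt{T})$, the right side of \eqref{eq:main} equals
\begin{equation}
\frac{2L(f(x^0)-f^*)+\sigma^2}{\sqrt{NT}}+\frac{13N\Delta^2G^2}{3T},
\end{equation}
which is $O(1/\sqrt{NT})$ once $T\geq N^3$. Allowing $\eta>1/L$ is only a convenience, since in that range \eqref{eq:main} already follows from $\|\nabla f\|\leq G$.

\textbf{Remark}: Theorem \ref{thm:main} applies to ASYNC as well, so \eqref{eq:BX} by itself does not separate FedMobile from ASYNC. Our argument can still register the effect of relaying. Suppose that gradients pending at any slot $t$ were computed no earlier than slot $t-C'$, and that $t-\psi\leq D'$ in (D). The count in Lemma \ref{lem:count} then gives $(C'+2D')\eta G$, and the same proof yields \eqref{eq:main} with $(C'+2D'+\frac12)^2$ in place of $\frac{13}{3}\Delta^2$. The timing lemmas of \cite{bianxu}, which we do not otherwise use, supply $C'=C$ and $D'=D$ under their relay hypothesis.

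\subsection{FedMobile with Manipulated CLU}
For the variant of Section \ref{sec:manip}, one more assumption is made in \cite{bianxu}.

\begin{assumption}[Bounded Error]\label{as:error}
At every upload to a relay, $\E\|\epsilon_i\|^2\leq q\,\E\|n_i\|^2$.
\end{assumption}

Let $\widetilde{x}^t$ denote the model that the server now holds, and let $x^t$ denote this model with the terms $\pm\epsilon_i$ removed.

\begin{theorem}\label{thm:manip}
Under Assumptions \ref{as:smooth}--\ref{as:error}, for all $\eta>0$ and $T\geq1$, each of the sequences $y^t=x^t$ and $y^t=\widetilde{x}^t$ satisfies
\begin{align}
&\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(y^t)\|^2
\leq\frac{2}{\eta T}\big(f(x^0)-f^*\big)+\frac{L\eta\sigma^2}{N}\nonumber\\
&\qquad\qquad+\Big(\frac{13}{2}\Delta^2+15q\Theta^2\Big)L^2\eta^2G^2.\label{eq:manip}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:manip}.
\end{proof}

\textbf{Remark}: This implies \cite[Theorem 2]{bianxu}, whose first two terms are those of \eqref{eq:BX} and whose last coefficient is $4(3D^2+4C^2+4q\Theta^2)\geq7\Delta^2+16q\Theta^2$.

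\section{The General Case}\label{sec:general}
The proof of Theorem \ref{thm:main} uses the relaying rules only through (U) and (D). Property (U) survives any number of unmanipulated uploads to clients with an earlier next server meeting. Property (D) survives any number of downloads from clients with a later last server meeting. It also survives if such a relay sends its current local model instead of its stored copy, an option mentioned in \cite{bianxu}, because the receiver then inherits the relay's representation in (D). Hence \eqref{eq:main} holds for all these variants with no change to the proof.

\section{Conclusion}\label{sec:concl}
The convergence theorem of FedMobile follows from two features of the protocol: relaying never postpones a gradient, and it never leaves a client with a global model older than its last server meeting. Once the estimates are centered at the server's model, these features give the theorem with smaller constants and without any analysis of when relays are met.

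\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{bianxu} J. Bian and J. Xu, ``Accelerating asynchronous federated learning convergence via opportunistic mobile relaying,'' arXiv:2206.04742, 2022.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019.
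\bibitem{basu} D. Basu, D. Data, C. Karakus, and S. Diggavi, ``Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{avdiukhin} D. Avdiukhin and S. Kasiviswanathan, ``Federated learning under arbitrary communication patterns,'' in \emph{Proc. ICML}, 2021, pp. 425--435.
\bibitem{errorfeedback} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{mishchenko} K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{koloskova} A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' in \emph{Proc. NeurIPS}, 2022.
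\bibitem{yan} J. Yan, T. Chen, Y. Sun, Z. Nan, S. Zhou, and Z. Niu, ``Mobility-aware asynchronous federated learning with dynamic sparsification,'' arXiv:2506.07328, 2025.
\bibitem{elastic} G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, and D. Alistarh, ``Elastic consistency: A practical consistency model for distributed stochastic gradient descent,'' arXiv:2001.05918, 2020.
\bibitem{birch} A. Tyurin and D. Sivtsov, ``Birch SGD: A tree graph framework for local and asynchronous SGD methods,'' arXiv:2505.09218, 2025.
\bibitem{fedex} J. Bian, C. Shen, and J. Xu, ``Joint client assignment and UAV route planning for indirect-communication federated learning,'' arXiv:2304.10744, 2023.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $t$, write $z=\nabla f(x^t)$, and let
\[
h=\frac1N\sum_{i=1}^N\nabla f_i(x_i^t),\qquad p=\nabla f(v^t)-\frac{L\eta}{2}h.
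\]
Given the past, $\frac1N\sum_ig_i^t$ has mean $h$ and second moment at most $\|h\|^2+\sigma^2/N$. The smoothness inequality $f(v+u)\leq f(v)+\langle\nabla f(v),u\rangle+\frac L2\|u\|^2$ therefore gives
\begin{equation}\label{eq:descent}
2\E\langle p,h\rangle\leq\frac2\eta\,\E\big[f(v^t)-f(v^{t+1})\big]+\frac{L\eta\sigma^2}{N}.
\end{equation}
Expanding $\|z-p-h\|^2\geq0$ shows that
\begin{equation}\label{eq:square}
\E\|z\|^2\leq2\E\langle p,h\rangle+\rms{z-p}^2+\rms{z-h}^2.
\end{equation}
Assumptions \ref{as:unbiased} and \ref{as:moment} give $\|h\|\leq G$. So by Assumption \ref{as:smooth} and Lemma \ref{lem:count},
\begin{align}
&\rms{z-p}+\rms{z-h}\nonumber\\
&\quad\leq\frac{L\eta G}{2}+\frac LN\sum_{i=1}^N\big(\rms{x^t-v^t}+\rms{x^t-x_i^t}\big)\nonumber\\
&\quad\leq\frac{L\eta G}{N}\sum_{i=1}^N(\Delta+2a_i^t)=:B_t,\label{eq:B}
\end{align}
and the last two terms of \eqref{eq:square} total at most $B_t^2$.

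The ages $a_i^0,\dots,a_i^{T-1}$ of any client split into runs $0,1,\dots,k-1$ with $k\leq\Delta$. On each run,
\[
\frac1k\sum_{a=0}^{k-1}(\Delta+2a)^2\leq\Delta^2+2k\Delta+\frac43k^2\leq\frac{13}{3}\Delta^2.
\]
By convexity of the square, it follows that
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=0}^{T-1}B_t^2\leq\frac{13}{3}\Delta^2L^2\eta^2G^2.
\end{equation}
Now insert \eqref{eq:descent} into \eqref{eq:square} and average over $t$. The values of $f$ telescope, and \eqref{eq:avg} gives \eqref{eq:main}.

Finally, \eqref{eq:CD} gives $2C\geq\Delta-\theta+\Theta\geq\Delta$, and likewise $2D\geq\Delta$. Hence $4(3D^2+2C^2)\geq5\Delta^2>\frac{13}{3}\Delta^2$, and \eqref{eq:main} implies \eqref{eq:BX} term by term. \hfill$\square$

\section{Proof of Theorem \ref{thm:manip}}\label{app:manip}
At any time the server holds at most one uncancelled error per client, with weight $1/N$. By Assumption \ref{as:error},
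\[
\rms{\widetilde{x}^s-x^s}\leq\delta:=\sqrt{q}\,\Theta\eta G\quad\text{for all }s.
\]
Property (U) holds for the sequence $x^t$, and (D) holds with $\widetilde{x}^\psi$ in place of $x^\psi$. Lemma \ref{lem:count} thus holds with $x_i^t$ replaced by $\hat{x}_i^t=x_i^t+x^\psi-\widetilde{x}^\psi$, where $\rms{\hat{x}_i^t-x_i^t}\leq\delta$. As in \eqref{eq:B}, the numbers
\[
\alpha=\frac{L\eta G}{2}+L\rms{x^t-v^t},\quad
\beta=\frac LN\sum_{i=1}^N\rms{x^t-\hat{x}_i^t}
\]
satisfy $\alpha+\beta\leq B_t$.

Define $h$ and $p$ as before and take $z=\nabla f(y^t)$. Then \eqref{eq:descent} and \eqref{eq:square} remain valid. Since $(u+w)^2\leq\frac32u^2+3w^2$,
\begin{align*}
\rms{z-p}^2+\rms{z-h}^2&\leq(\alpha+L\delta)^2+(\beta+2L\delta)^2\\
&\leq\tfrac32B_t^2+15L^2\delta^2.
\end{align*}
Averaging over $t$ and using \eqref{eq:avg} proves \eqref{eq:manip}. \hfill$\square$

\end{document}
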